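\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\Comp}{\mathsf C_\epsilon}
\newcommand{\hg}{\widehat\nabla}

\title{An Unavoidable Logarithm in Nonconvex Bilevel Optimization\\ with a Smooth Hyperobjective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive method AF${}^2$BA of Shi et al.\ backtracks on hyperobjective values, so its outer stepsize adjusts to the true smoothness of the hyperobjective. Each outer step still needs inner solves whose length is logarithmic in the Lipschitz constant $\rho$ of the lower-level Hessian. We prove that, in high dimension, no method can avoid this factor. We normalize the Lipschitz constants of the upper-level function, of both gradients and of the hypergradient to one. We assume that the initial gap is at most $\Delta\le1$, that the lower-level condition number $\kappa$ exceeds an absolute constant, and that $\epsilon\lesssim\min\{\Delta,1/\kappa\}$. The randomized first-order complexity of generating an $\epsilon$-stationary point is then $\Theta(\sqrt\kappa\,\Delta\epsilon^{-2}\log\rho)$ for strongly convex lower levels when $\rho\ge\kappa$. Under the uniform Polyak--{\L}ojasiewicz (P{\L}) condition it is $\Theta(\kappa\Delta\epsilon^{-2}\log\rho)$ when $\rho\ge(\kappa/\epsilon)^2$, and this lower bound holds even with derivatives of all orders. For fixed $\kappa,\Delta$ and $\rho=\epsilon^{-\gamma}$ with $0<\gamma\le1/4$, AF${}^2$BA is therefore optimal including its logarithm. For strongly convex lower levels whose Hessian is H\"older continuous with a fixed exponent below one, the complexity is $\Theta(\sqrt\kappa\,\Delta\epsilon^{-2}\log(1/\epsilon))$ for small $\epsilon$.
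\end{abstract}

\section{Introduction}
Hyperparameter tuning, meta-learning and data reweighting all lead to bilevel problems of the form
\begin{equation}\label{p:main}
\min_{x\in\R^{d_x}}\ \varphi(x):=\min_{y\in Y^*(x)}f(x,y),\qquad Y^*(x):=\argmin_{y\in\R^{d_y}}g(x,y).
\end{equation}
Here $f$ and $g$ are the upper- and lower-level functions and $\varphi$ is the hyperobjective. We allow $\varphi$ to be nonconvex and use the customary target.
\begin{definition}
A point $x$ is $\epsilon$-stationary if $\|\nabla\varphi(x)\|\le\epsilon$.
\end{definition}

If $g(x,\cdot)$ is strongly convex, $\widetilde O(\epsilon^{-2})$ gradient queries suffice \cite{CMZ}. The same holds if the penalty functions $g_\sigma:=g+\sigma f$ satisfy the P{\L} inequality in $y$ uniformly for small $\sigma\ge0$, a setting introduced in \cite{Kwon} and analyzed at this rate in \cite{CXZ}. These methods never evaluate a Hessian, yet their analyses assume that $\nabla^2g$ is $\rho$-Lipschitz. The assumption is used twice. It bounds the Lipschitz constant $L_\varphi$ of $\nabla\varphi$, and it determines how accurately the inner problems must be solved.

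The AF${}^2$BA method of Shi, Du, Xiao, Yue and Jiang \cite{Shi} separates these two uses. It finds its outer stepsize by backtracking on approximate values of $\varphi$. The proof of \cite[Theorem 3.1]{Shi} remains valid when $L_\varphi$ is the true Lipschitz constant of $\nabla\varphi$, which can be far below the worst-case estimate. The leading term of the outer iteration count is then free of $\rho$. However, $\rho$ still controls how large the horizon must be, and through the horizon it controls the length of every inner solve.

We ask whether this remaining dependence can be removed. There are reasons to expect that it can. Minimax problems need no third-order constant at all (see \cite{PanLi}), and warm starts often turn a multiplicative logarithm into an additive one. The single-loop method of \cite{SGHA} attains $O(\epsilon^{-2})$ for strongly convex lower levels, although with a constant that is polynomial in $\rho$. We show that the answer is nevertheless negative. The number of outer steps, the cost of one digit of lower-level accuracy, and the number of digits $\log\rho$ must be multiplied.

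The closest lower bounds are those of Chen, Ji and Zhang \cite{CJZ} and Pan and Li \cite{PanLi}, both for deterministic methods. The first is $\Omega(\kappa^{5/2}\epsilon^{-2})$ for quadratic lower levels. There $L_\varphi=O(\kappa^2)$, so the bound corresponds to $\sqrt\kappa$ queries per outer step. The second is $\Omega(\kappa\epsilon^{-2})$ for nonconvex--P{\L} minimax problems. Neither grows with $\rho$, and neither could, because both classes have upper bounds that do not involve $\rho$. Higher-order smoothness is known to affect the complexity under stochastic oracles \cite{PanYang}, where the obstruction is the noise in finite differences. All oracles in this paper are exact. Table \ref{tab} compares the results.

\begin{table}[htp]
\centering\small
\caption{Query bounds for a constant initial gap. ``SC'' means a strongly convex lower level and ``u-P{\L}'' the uniform P{\L} condition. In the first row, $\ell$ is the largest smoothness constant, including $\rho$, and $\mu$ is the P{\L} constant. The first three rows do not fix $L_\varphi$. The last three use the normalization $L_\varphi\le1$ and the regime \eqref{regime}.}\label{tab}
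\begin{tabular}{llll}
\hline
Reference & Setting & Bound & Lower bound applies to\\
\hline
\cite{CXZ,Shi} & u-P{\L} & $\widetilde O(\ell(\ell/\mu)^4\epsilon^{-2})$ & \\
\cite{CJZ} & SC, quadratic $g$ & $\Omega(\kappa^{5/2}\epsilon^{-2})$ & deterministic, first order\\
\cite{PanLi} & P{\L} minimax & $\Omega(\kappa\epsilon^{-2})$ & deterministic, first order\\
\hline
Corollary \ref{cor:tight} & SC, $\rho\ge\kappa$ & $\Theta(\sqrt\kappa\,\epsilon^{-2}\log\rho)$ & randomized, first order\\
Corollary \ref{cor:tight} & u-P{\L}, $\rho\ge(\kappa/\epsilon)^2$ & $\Theta(\kappa\epsilon^{-2}\log\rho)$ & randomized, any order\\
Corollary \ref{cor:mod} & SC, H\"older Hessian & $\Theta(\sqrt\kappa\,\epsilon^{-2}\log(1/\epsilon))$ & randomized, first order\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}
The following statements hold in the normalization and parameter regime of Section \ref{sec:def}.
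\begin{enumerate}[(i)]
\item For every $\rho\ge2$, randomized first-order methods need $\Omega(\sqrt\kappa\,\Delta\epsilon^{-2}\log\rho)$ queries, even for a strongly convex lower level whose Hessian is constant up to $O(\epsilon)$. Hence smoothness of $f$, $g$ and $\varphi$ alone gives no dimension-free complexity bound.
\item Under the uniform P{\L} condition with $\rho\ge2\kappa/\epsilon$, randomized methods of any order need $\Omega(\kappa\Delta\epsilon^{-2}\log(\rho\epsilon/\kappa))$ queries.
\item We give upper bounds that match in the ranges of Table \ref{tab}, and we identify classes on which AF${}^2$BA is optimal including its logarithmic factor.
\end{enumerate}

The main new device is a coupling term (Lemma \ref{lem:B}) that hides the next descent direction until a lower-level variable has been resolved to a tiny scale $a$. Only its third derivative grows as $a\to0$, and the hyperobjective does not depend on $a$. We also construct a smooth P{\L} chain whose minimizer moves one coordinate at a time as its input varies (Lemma \ref{lem:chain}).

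The other ideas are borrowed. Randomly rotated zero-chains with a radial confinement come from \cite{Carmon}, and nested chains from \cite{Li,CJZ,PanLi}. P{\L} chains with geometric weights appear in \cite{Yue,OuWang}. Pan and Yang \cite{PanYang} pass the informative part of a chain through a scalar lower-level variable, as we do. Hiding a gradient in a thin layer is related to \cite{Jordan}, where a logarithm of a smoothness constant governs deterministic nonsmooth optimization. Conditioning a random matrix on adaptive products is standard \cite{Simch}, and layerwise random rotations of quadratic chains also appear in \cite{Saddle}.

\section{Preliminaries}
\subsection{Definitions and assumptions}\label{sec:def}
A function $h$ that attains its minimum is $\mu$-P{\L} if $\|\nabla h\|^2\ge2\mu(h-\min h)$ everywhere. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. Let $\rho\ge2$ and $0<\Delta\le1$.

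\begin{assumption}\label{ass:base}
The maps $f$, $\nabla f$, $\nabla g$ and $\nabla\varphi$ are $1$-Lipschitz. Moreover, $\varphi(0)-\inf\varphi\le\Delta$ and $0\in Y^*(0)$.
\end{assumption}

\begin{definition}[Problem classes]
Both classes consist of pairs $(f,g)$, in arbitrary finite dimensions, that satisfy Assumption \ref{ass:base}.
\begin{enumerate}[(i)]
\item In $\cP(\kappa,\rho,\Delta)$, the function $g_\sigma(x,\cdot)$ is $\kappa^{-1}$-P{\L} for all $x$ and $0\le\sigma\le1/\rho$, and $\nabla^2g$, $\nabla^2_{xy}f$, $\nabla^2_{yy}f$ are $\rho$-Lipschitz.
\item In $\cS(\kappa,\omega,\Delta)$, the function $g$ is $C^2$ and $\kappa^{-1}$-strongly convex in $y$, and $\|\nabla^2g(u)-\nabla^2g(u')\|\le\omega(\|u-u'\|)$ for all $u,u'$. We write $\cS(\kappa,\rho,\Delta)$ when $\omega(t)=\rho t$.
\end{enumerate}
\end{definition}

Thus $\cP$ is the class of \cite[Assumptions 2.1 and 2.2]{Shi}, with the true smoothness of $\varphi$ specified separately. Our $\kappa$ is the condition number of the lower level and does not contain $\rho$. Throughout, we work in the regime
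\begin{equation}\label{regime}
\kappa\ge\kappa_0,\qquad 0<\epsilon\le c_0\min\{\Delta,1/\kappa\},
\end{equation}
where $\kappa_0$ is a large absolute constant and $c_0$ a small one.

\begin{remark}
Suppose that $f$ is $l_f$-Lipschitz, $\nabla g$ is $L_g$-Lipschitz, $\nabla^2g$ is $\rho_g$-Lipschitz, and both $\nabla f$ and $\nabla\varphi$ are $L$-Lipschitz. With $s=l_f/L$, the pair $f(s\,\cdot)/(Ls^2)$, $g(s\,\cdot)/(L_gs^2)$ has the Lipschitz constants of Assumption \ref{ass:base}. In the original units, $\Delta\epsilon^{-2}$ reads $L\Delta\epsilon^{-2}$, the parameter $\rho$ reads $\rho_gl_f/(L_gL)$, and $\Delta\le1$ reads $L\Delta\le l_f^2$.
\end{remark}

A first-order query at $(x,y)$ returns the values and gradients of $f$ and $g$. An oracle is \emph{local} if it gives the same answer for any two pairs that agree near the query point. An example is the oracle that returns derivatives of all orders. An algorithm chooses each query as an arbitrary measurable function of earlier answers and a random seed. Its output, if any, counts as a query.

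For a class $\mathcal F$, let $\Comp(\mathcal F)$ be the least $K$ with the following property: some first-order algorithm, on every pair in $\mathcal F$, has an $\epsilon$-stationary $x$ among its first $K$ queries with probability at least $1/2$.

\subsection{Preliminary results}
The following known facts are needed only for the upper bounds.

\begin{lemma}[\cite{Karimi,Nesterov}]\label{lem:solvers}
If $h$ is $\kappa^{-1}$-P{\L} with a $2$-Lipschitz gradient, then a gradient step with stepsize $1/2$ multiplies $h-\min h$ by at most $1-1/(2\kappa)$. If $h$ is $\kappa^{-1}$-strongly convex with a $1$-Lipschitz gradient, then accelerated gradient descent divides the distance to the minimizer by $M\ge2$ in $O(\sqrt\kappa\log(\kappa M))$ steps.
\end{lemma}

\begin{lemma}[{\cite[Lemmas 2.1, 3.1 and 4.3]{Shi}, \cite[Lemma 4.3]{CXZ}}]\label{lem:known}
Let $(f,g)\in\cP(\kappa,\rho,\Delta)$, $\sigma>0$ and $\|\nabla_yg(x,z)\|\le\sigma^2$. Then $|f(x,z)-\varphi(x)|\le\kappa\sigma^2$. If also $\sigma\le1/\rho$ and $\|\nabla_yg_\sigma(x,y)\|\le\sigma^2$, then
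\begin{equation}\label{eq:est}
\hg:=\nabla_xf(x,y)+\sigma^{-1}\bigl(\nabla_xg(x,y)-\nabla_xg(x,z)\bigr)
\end{equation}
satisfies $\|\hg-\nabla\varphi(x)\|\le C\rho^4\kappa^3\sigma$.
\end{lemma}

\section{Complexity Bounds for Smooth Hyperobjectives}
All statements in this section assume \eqref{regime}. Their proofs are given in Section \ref{sec:proofs}.

\subsection{Lower bounds}
\begin{theorem}\label{thm:sc}
For every $\rho\ge2$, there is a distribution over $\cS(\kappa,\rho,\Delta)\cap\cP(\kappa,\rho,\Delta)$ such that, for every randomized first-order algorithm, with probability at least $9/10$ none of the first
\[
c\sqrt\kappa\,\Delta\epsilon^{-2}\log\rho
\]
queries is $\epsilon$-stationary. Every pair in its support satisfies $\|\nabla^2g(u)-\nabla^2g(u')\|\le C_2\epsilon$ for all $u,u'$, where $C_2$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:pl}
For every $\rho\ge2\kappa/\epsilon$, there is a distribution over $\cP(\kappa,\rho,\Delta)$ such that, for every randomized algorithm with any local oracle, with probability at least $9/10$ none of the first
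\[
c\,\kappa\Delta\epsilon^{-2}\log(\rho\epsilon/\kappa)
\]
queries is $\epsilon$-stationary.
\end{theorem}

In both constructions, $f$ and $g$ are $C^\infty$ and the dimensions are polynomial in $\kappa$, $\rho$ and $1/\epsilon$. The gradient $\nabla_yf$ is constant, and $g_\sigma(x,\cdot)$ is $\kappa^{-1}$-P{\L} with a unique minimizer for every real $\sigma$. So the difficulty is not caused by a short range of admissible penalties or by selection among lower-level solutions.

\subsection{Upper bounds}
Algorithm \ref{alg} keeps the estimator of AF${}^2$BA and its use of a value test. The difference is that a rejected step squares the penalty parameter, so $\rho$ need not be known. We write $\mathrm{GD}(h,u,n)$ for the result of $n$ gradient steps on $h$ from $u$ with stepsize $1/2$.

\begin{algorithm}[htp]
\caption{Backtracking on the penalty parameter}\label{alg}
\begin{algorithmic}[1]
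\State \textbf{Input:} $\kappa$ and $\epsilon$. Set $x=0$, $z=0$ and $\sigma=\epsilon^2$.
\Loop
\State $n\gets\lceil12\kappa\log(1/\sigma)\rceil$; \ $z\gets\mathrm{GD}(g(x,\cdot),z,n)$; \ $y\gets\mathrm{GD}(g_\sigma(x,\cdot),z,n)$.
\State Form $\hg$ by \eqref{eq:est}. Set $x^+\gets x-\frac\epsilon2\hg/\|\hg\|$, or $x^+\gets x$ if $\hg=0$.
\State $z^+\gets\mathrm{GD}(g(x^+,\cdot),z,n)$.
\State \textbf{if} $f(x^+,z^+)\le f(x,z)-\epsilon^2/16$ \textbf{then} $(x,z)\gets(x^+,z^+)$ \textbf{else} $\sigma\gets\sigma^2$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up}
\begin{enumerate}[(i)]
\item On $\cP(\kappa,\rho,\Delta)$, Algorithm \ref{alg} generates an $\epsilon$-stationary point within $C\kappa\Delta\epsilon^{-2}\log(\rho/\epsilon)$ first-order queries.
\item If $\rho\ge2$ and $\omega(t)\le\max\{\rho t,\epsilon/(24\kappa^2)\}$ for all $t$, then a deterministic method that knows $\kappa$ and $\rho$ does so on $\cS(\kappa,\omega,\Delta)$ within $C\sqrt\kappa\,\Delta\epsilon^{-2}\log(\kappa\rho)$ first-order queries.
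\end{enumerate}
\end{theorem}

Part (ii) combines warm-started implicit differentiation \cite{JYL} with finite differences \cite{Fde}. We include its proof because the argument of the logarithm matters here.

\subsection{Consequences}
\begin{corollary}\label{cor:tight}
We have
\begin{align*}
\Comp(\cS(\kappa,\rho,\Delta))&=\Theta\bigl(\sqrt\kappa\,\Delta\epsilon^{-2}\log\rho\bigr)&&\text{if }\rho\ge\kappa,\\
\Comp(\cP(\kappa,\rho,\Delta))&=\Theta\bigl(\kappa\Delta\epsilon^{-2}\log\rho\bigr)&&\text{if }\rho\ge(\kappa/\epsilon)^2.
\end{align*}
\end{corollary}

\begin{corollary}\label{cor:af}
Fix $\kappa$, $\Delta$ and $0<\gamma\le1/4$, and let $\epsilon\to0$. Then $\Comp(\cP(\kappa,\epsilon^{-\gamma},\Delta))=\Theta(\epsilon^{-2}\log(1/\epsilon))$, and AF${}^2$BA attains this order with a horizon of order $\epsilon^{-2}$.
\end{corollary}

In Corollary \ref{cor:af} the class changes with $\epsilon$. The next result concerns fixed classes. It shows that the rate $\epsilon^{-2}$ is lost when the Lipschitz condition on $\nabla^2g$ is relaxed to a H\"older condition, although $\nabla\varphi$ remains Lipschitz.

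\begin{corollary}\label{cor:mod}
The following hold for sufficiently small $\epsilon$.
\begin{enumerate}[(i)]
\item If $\omega(t)=t^\alpha$ with $0<\alpha<1$, then $\Comp(\cS(\kappa,\omega,\Delta))=\Theta(\sqrt\kappa\,\Delta\epsilon^{-2}\log(1/\epsilon))$, with constants depending only on $\alpha$.
\item If $\omega$ is increasing, concave and equal to $(\log(1/t))^{-\alpha}$ near zero, with $\alpha>0$, then $\Comp(\cS(\kappa,\omega,\Delta))=\Theta(\Delta\epsilon^{-2-1/\alpha})$, with constants depending on $\alpha$ and $\kappa$.
\end{enumerate}
\end{corollary}

\section{Theoretical Proofs}\label{sec:proofs}
Both lower bounds use the same hyperobjective, which has $T\asymp\Delta\epsilon^{-2}$ hidden directions $u_1,\dots,u_T$. Moving $x$ along $u_i$ sends a geometrically decaying signal through a lower-level chain of length $N$. The direction $u_{i+1}$ becomes visible only when the algorithm finds the end of that chain.

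\subsection{Preparatory Lemmas}
Fix a nondecreasing $C^\infty$ function $\Psi$ with $\Psi=0$ on $(-\infty,1/4]$ and $\Psi=1$ on $[1/2,\infty)$. Define
\[
\psi(u)=u\bigl(1-\Psi(|u|/2)\bigr),\qquad \vartheta(u)=1-\Psi(u/4),\qquad
\zeta(u)=\int_0^u\Psi(|t|)\bigl(1-\Psi(|t|-2)\bigr)\,dt.
\]
These smooth functions have the following properties.
\begin{itemize}
\item $\psi(u)=u$ for $|u|\le1/2$, $\psi(u)=0$ for $|u|\ge1$, and $|\psi(u)|\le\min\{1,|u|\}$.
\item $\vartheta\ge0$, $\vartheta(u)=1$ for $u\le1$, and $\vartheta(u)=0$ for $u\ge2$.
\item $|\zeta|\le3$, $0\le\zeta'\le1$, $\zeta(u)=0$ for $|u|\le1/4$, and $\zeta'(u)=1$ for $1/2\le|u|\le2$.
\end{itemize}
For $r\ge1$, let $\pi_r(x)=(1-\Psi(\|x\|/(4r)))x$. This map is the identity for $\|x\|\le r$ and vanishes for $\|x\|\ge2r$. It satisfies $\|\pi_r\|\le2r$ and $\|D^k\pi_r\|\le Cr^{1-k}$ for $1\le k\le3$, in every dimension.

\paragraph{The hyperobjective.}
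For $\xi\in\R^T$, put
\[
\beta_i(\xi)=\Psi\Bigl(1-\sum_{j<i}\vartheta(\xi_j)\Bigr),\qquad
G(\xi)=\sum_{i=1}^T\beta_i(\xi)\psi(\xi_i).
\]
The $i$th summand vanishes outside the closed set
\[
D_i=\Bigl\{\xi:\ \sum_{j<i}\vartheta(\xi_j)\le3/4,\ |\xi_i|\le1\Bigr\}.
\]
On $D_i$ we have $\xi_j>1$ for all $j<i$. Hence the sets $D_i$ are disjoint, and near any point at most one summand is nonzero.

The sum $\sum_{j<i}\vartheta(\xi_j)$ has bounded diagonal second and third derivatives. Since $\vartheta\ge0$, we have $(\vartheta')^2\le2\|\vartheta''\|_\infty\vartheta$, so the gradient of this sum is bounded wherever the sum is at most $3/4$. Therefore $\beta_i$, $G$ and their first three derivatives are bounded by an absolute constant. Fix an absolute constant $0<\delta\le1/8$ with $\delta\|\nabla G\|\le1/4$.

Let $u_1,\dots,u_T\in\R^d$ be orthonormal, and let $R=C_0\sqrt T$ with $C_0\ge1$. From now on $\xi_i=\langle u_i,\pi_R(x)\rangle$. Define
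\[
F_0(x)=\delta R\sqrt{R^2+\|x\|^2}-\sum_{i=1}^T\zeta(\xi_i),\qquad F(x)=F_0(x)-\delta G(\xi).
\]

\begin{lemma}\label{lem:F}
For a sufficiently large absolute constant $C_0$, we have $\|\nabla F_0\|\le C\sqrt T$, $\|\nabla^2F_0\|\le C$, $\|\nabla^2F\|\le C$ and $F(0)-\inf F\le4T$. Moreover, $\|\nabla F(x)\|\ge\delta/2$ whenever $\xi_T<2$.
\end{lemma}
\begin{proof}
As a function of $\xi$, the sum $\sum_i\zeta(\xi_i)$ has gradient norm at most $\sqrt T$ and a bounded Hessian. The derivative bounds follow from the chain rule and $\|D^2\pi_R\|\le C/\sqrt T$. The gap bound follows from $|\zeta|\le3$ and $|G|\le1$, since the radial term is smallest at zero.

If $\|x\|>R$, the radial term has gradient norm at least $\delta R/\sqrt2$. The other terms contribute at most $C\sqrt T$, with $C$ independent of $C_0$. A large $C_0$ gives $\|\nabla F(x)\|\ge1$.

Now let $\|x\|\le R$, and let $i$ be the first index with $\xi_i<2$. Then $\beta_i(\xi)=1$ and
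\[
\langle u_i,\nabla F(x)\rangle=\delta\eta\xi_i-\zeta'(\xi_i)-\delta\,\partial_iG(\xi),\qquad \eta=\frac R{\sqrt{R^2+\|x\|^2}}\in[2^{-1/2},1].
\]
If $|\xi_i|<1/2$, then $\xi\in D_i$ and $\partial_iG=1$, so this quantity is at most $-\delta/2$. If $1/2\le|\xi_i|\le2$, it is at most $2\delta-1+1/4\le-1/2$. If $\xi_i<-2$, then $\xi$ lies in none of the sets $D_l$, so $\partial_iG=0$ and the quantity is at most $-\delta$.
\end{proof}

\paragraph{The coupling.}
For $0<a\le1$, define
\[
B(u,v,w)=\psi(u)\,\psi(w)\,\Psi\!\left(\frac{u^2+a^2\Psi(v/a)}{u^2+w^2+a^2}\right).
\]

\begin{lemma}\label{lem:B}
\begin{enumerate}[(i)]
\item If $|u|\le a/4$ and $v\le a/4$, then $B=0$ for every $w$.
\item For $v\ge a/2$, $B$ does not depend on $v$. If also $|w|\le\min\{1/2,\sqrt{u^2+a^2}\}$, then $B=\psi(u)w$.
\item $\|D^kB\|\le C$ for $k\le2$, and $\|D^3B\|\le C/a$.
\end{enumerate}
\end{lemma}
\begin{proof}
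The fraction is at most $1/16$ in (i) and at least $1/2$ in the second part of (ii). This proves (i) and (ii).

For (iii), put $r=\sqrt{u^2+w^2+a^2}$. On the support of $B$ we have $a\le r\le\sqrt3$. Consider a partial derivative of order $k$ in $(u,w)$ and order $l$ in $v$, with $k+l\le3$. The functions $u^2/r^2$ and $r^{-2}$ are homogeneous in $(u,w,a)$, of degrees $0$ and $-2$. So this derivative of the fraction is at most $Cr^{-k}$ if $l=0$, and at most $Cr^{-k}(a/r)^2a^{-l}$ if $l\ge1$. By the chain rule and $a\le r$, the same bounds hold after composition with $\Psi$.

The derivatives of $\psi(u)\psi(w)$ of order $j\le3$ are at most $Cr^{2-j}$. By the product rule, the corresponding derivative of $B$ is at most $Cr^{2-k}$ if $l=0$, and at most $Ca^{2-l}r^{-k}\le Ca^{2-k-l}$ if $l\ge1$.
\end{proof}

\paragraph{The bilevel instance.}
Let $C_1\ge1$ be an absolute constant that is large compared with the finitely many absolute constants in the derivative bounds for $F_0$, $F$ and the functions $E$, $h$ below. Those bounds do not depend on $C_1$. Set
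\[
\lambda=4C_1\epsilon/\delta,\qquad T=\lfloor\Delta/\lambda^2\rfloor.
\]
The constants in \eqref{regime} are chosen after $C_1$. They ensure that $T\ge2$, $T-1\ge c\Delta\epsilon^{-2}$ and $C_1\lambda\le1/(4\kappa)$.

The lower-level variable is $y=(z,w)$, with $w$ scalar. Each lower bound will supply a number $a\in(0,1]$, unit vectors $k_1,\dots,k_{T-1}$ in $z$-space, and a $C^\infty$ function $h(x,z)$ with the following properties.
\begin{enumerate}
\item[(H1)] $\|\nabla^2h\|\le C$, and $h(x,\cdot)$ is coercive.
\item[(H2)] $h(x,\cdot)$ has a critical point $z^*(x)$, with $z^*(0)=0$. For some $\nu\in[1/\kappa,1]$ and all $x,z$, we have $\|\nabla_zh(x,z)\|\ge\nu\|z-z^*(x)\|$.
\item[(H3)] If $i<T$ and $\xi_i>1$, then $\|z^*(x)\|<\kappa R$ and $\langle k_i,z^*(x)\rangle\ge a$.
\end{enumerate}
Put $\tau_0=a$ and $\tau_i=\langle k_i,\pi_{\kappa R}(z)\rangle$ for $i\ge1$. Define
\begin{equation}\label{eq:inst}
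\begin{gathered}
E(x,y)=\sum_{i=1}^T\beta_i(\xi)B(\xi_i,\tau_{i-1},w),\\
\bar f(x,y)=F_0(x)-\frac\delta\lambda w,\qquad
\bar g(x,y)=h(x,z)+\frac{w^2}2-\lambda E(x,y).
\end{gathered}
\end{equation}
The hard pair is $f=C_1^{-1}\lambda^2\bar f(\cdot/\lambda)$ and $g=C_1^{-1}\lambda^2\bar g(\cdot/\lambda)$. Queries to $(f,g)$ and to $(\bar f,\bar g)$ are equivalent, and we count them in the unscaled variables.

The $i$th summand of $E$ vanishes unless $\xi\in D_i$, so locally at most one summand is nonzero. Lemma \ref{lem:B}(iii) therefore gives
\begin{equation}\label{eq:E}
\|D^kE\|\le C\quad(k\le2),\qquad\|D^3E\|\le C/a.
\end{equation}
The $i$th summands of $E$ and of $\sum_i\zeta(\xi_i)$ involve only $u_1,\dots,u_i$ and $k_{i-1}$. By Lemma \ref{lem:B}(i), for $i\ge2$,
\begin{equation}\label{eq:vanish}
\text{both $i$th summands vanish near any point where }|\xi_i|<a/4\text{ and }|\tau_{i-1}|<a/4.
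\end{equation}

\begin{lemma}\label{lem:inst}
Under (H1)--(H3), the pair $(f,g)$ satisfies Assumption \ref{ass:base}. For every real $\sigma$, the function $g_\sigma(x,\cdot)$ has a unique minimizer and is $\nu^2/(4C_1^2)$-P{\L}. Moreover, $\|\nabla\varphi(\lambda x)\|\ge2\epsilon$ whenever $\xi_T(x)<2$.
\end{lemma}
\begin{proof}
Fix $x$. We first show that $\nabla_zE(x,z^*(x),w)=0$ for every $w$. If $\xi$ lies in no $D_i$ with $i\ge2$, then $E(x,\cdot)$ does not depend on $z$. If $\xi\in D_i$ with $i\ge2$, then $\xi_{i-1}>1$. So $\tau_{i-1}\ge a$ at $z^*(x)$ by (H3), and Lemma \ref{lem:B}(ii) applies.

By \eqref{eq:E}, $\lambda\|\nabla^2E\|\le\nu/2$. Hence $\bar g_\sigma:=\bar g+\sigma\bar f$ is strongly convex in $w$. Minimizing it in $w$ at $z=z^*(x)$ gives a critical point $y_\sigma=(z^*(x),w_\sigma)$ of $\bar g_\sigma(x,\cdot)$. Subtracting the zero gradient at $y_\sigma$, we get
\[
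\nabla_y\bar g_\sigma(x,y)=\bigl(\nabla_zh(x,z),\,w-w_\sigma\bigr)-\lambda\bigl(\nabla_yE(x,y)-\nabla_yE(x,y_\sigma)\bigr).
\]
By (H2), this vector has norm at least $\frac\nu2\|y-y_\sigma\|$. So $y_\sigma$ is the only critical point, and by coercivity it is the minimizer. Since $\|\nabla^2_{yy}\bar g_\sigma\|\le C_1$,
\[
\bar g_\sigma(x,y)-\bar g_\sigma(x,y_\sigma)\le\frac{C_1}2\|y-y_\sigma\|^2\le\frac{2C_1}{\nu^2}\|\nabla_y\bar g_\sigma(x,y)\|^2.
\]
Scaling divides the P{\L} constant by $C_1$, which gives the stated value.

We claim that $w_0=\lambda G(\xi)$. If $\xi$ lies in no $D_i$, both sides are zero. If $\xi\in D_i$, then $w=\lambda\beta_i(\xi)\psi(\xi_i)$ satisfies $|w|<\min\{1/2,(\xi_i^2+a^2)^{1/2}\}$. At $(z^*(x),w)$, Lemma \ref{lem:B}(ii) gives $\partial_w\bar g=w-\lambda\beta_i(\xi)\psi(\xi_i)=0$, as claimed.

The hyperobjective of $(\bar f,\bar g)$ is therefore exactly $F$, and $\varphi=C_1^{-1}\lambda^2F(\cdot/\lambda)$. By Lemma \ref{lem:F}, (H1) and \eqref{eq:E}, the Hessians of $f$, $g$ and $\varphi$ have norm at most one. Also
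\[
\|\nabla f\|\le\frac{C\lambda\sqrt T+\delta}{C_1}\le1,\qquad
\varphi(0)-\inf\varphi\le\frac{4\lambda^2T}{C_1}\le\Delta,
\]
and $Y^*(0)=\{0\}$. Finally, if $\xi_T<2$, then $\|\nabla\varphi(\lambda x)\|\ge\lambda\delta/(2C_1)=2\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sc}}
We use the following standard property of the Haar measure.

\begin{lemma}\label{lem:haar}
Let $W$ be a uniformly random orthogonal matrix, accessed through finitely many products $Wp$ or $W^\top p$. Each $p$ may depend on earlier answers and on randomness independent of $W$. Let $A$ be spanned by the inputs $p$ of the first kind and the answers $W^\top p$ of the second kind. Given the answers and the independent randomness, $W|_A$ is determined and $W|_{A^\perp}$ is a uniformly random isometry onto $(WA)^\perp$.
\end{lemma}
\begin{proof}
Use induction on the number of products. A new product $Wp$ reveals only the image of the component of $p$ in $A^\perp$. A uniform isometry, conditioned on the image of a fixed vector, is uniform between the two orthogonal complements. For $W^\top p$, apply the same argument to the inverse isometry.
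\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sc}]
\emph{Step 1: the instance.} Set
\[
q=1-\sqrt{2C_1/\kappa},\qquad m=\frac{(1-q)^2}q,\qquad N=\Bigl\lfloor\frac{\log\rho}{\log(1/q)}\Bigr\rfloor,\qquad a=q^N.
\]
For large $\kappa_0$ we have $q\ge1/2$. Hence $2C_1/\kappa\le m\le1/2$, $a\ge1/\rho$, and $N\ge\log\rho/(4(1-q))\ge c\sqrt\kappa\log\rho$.

Let $W_1,\dots,W_N$ be orthogonal $d\times d$ matrices. For $z=(z_1,\dots,z_N)\in(\R^d)^N$ and $z_0:=x$, define
\[
h(x,z)=\frac m2\|z\|^2+\frac12\sum_{j=1}^N\|z_j-W_jz_{j-1}\|^2+\frac{1-q}2\|z_N\|^2.
\]
Put $e_{i,0}=u_i$, $e_{i,j}=W_je_{i,j-1}$ and $k_i=(0,\dots,0,e_{i,N})$.

Property (H1) is clear. Since $(m+2)q=1+q^2$, the minimizer of $h(x,\cdot)$ is $z_j^*=q^jW_j\cdots W_1x$. Strong convexity gives (H2) with $\nu=m$. If $\xi_i>1$, then $\|x\|<2R$ and $\langle u_i,x\rangle>1$. So $\|z^*\|\le\|x\|/\sqrt{1-q}<\kappa R$ and $\langle k_i,z^*\rangle=a\langle u_i,x\rangle>a$. This is (H3).

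We have $\nabla^2_{yy}\bar g\succeq\frac m2I$, so $g$ is $\kappa^{-1}$-strongly convex in $y$. The same holds for every $g_\sigma$, because $\nabla_yf$ is constant. Since $h$ is quadratic, $\nabla^2g$ equals a constant matrix minus $C_1^{-1}\lambda\nabla^2E(\cdot/\lambda)$. By \eqref{eq:E}, it varies by at most $2\lambda=:C_2\epsilon$ and is Lipschitz with constant $1/a\le\rho$. Together with Lemma \ref{lem:inst}, this places $(f,g)$ in both classes.

\emph{Step 2: an auxiliary run.} Draw the frame $(u_1,\dots,u_T)$ and the matrices $W_j$ uniformly and independently. Fix the seed of the algorithm, and let $K=(T-1)N$. Divide the first $K$ queries into $T-1$ phases of $N$ queries. In phase $i$, answer them using \eqref{eq:inst} with all summands of index greater than $i$ deleted from $E$ and from $\sum_l\zeta(\xi_l)$.

Denote the $s$th query of this run by $(z_0^s,z_1^s,\dots,z_N^s,w^s)$, where $z_0^s=x^s$. The run can be carried out using the matrices only through products. Answering query $s$ uses $W_jz_{j-1}^s$ and $W_j^\top z_j^s$ for all $j$. At the end of phase $i$, we compute $k_i$ through the products $W_je_{i,j-1}$.

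For $1\le i<T$ and $0\le j\le N$, and also for $(i,j)=(T,0)$, define
\[
S_{i,j}=\operatorname{span}\Bigl(\bigl\{z_j^s,\ W_{j+1}^\top z_{j+1}^s:\ s\le(i-1)N+j\bigr\}\cup\bigl\{e_{l,j}:\ l<i\bigr\}\Bigr),
\]
where the vectors $W_{j+1}^\top z_{j+1}^s$ are omitted if $j=N$. This space has dimension at most $3K$. Let $\Pi_{i,j}$ be the orthogonal projection onto it. For $d>3K$, we claim that
\begin{equation}\label{eq:proj}
\bigl(\mathbb E\|\Pi_{i,j}e_{i,j}\|^2\bigr)^{1/2}\le(j+1)\sqrt{\frac{3K}{d-3K}}.
\end{equation}
Recall that a uniform unit vector in an $n$-dimensional subspace has expected squared projection at most $n'/n$ onto any fixed $n'$-dimensional subspace.

For $j=0$, the space $S_{i,0}$ is determined by the matrices and by $u_1,\dots,u_{i-1}$. Given these, $u_i$ is a uniform unit vector in a subspace of dimension at least $d-3K$. This proves \eqref{eq:proj} for $j=0$.

For $j\ge1$, let $t=(i-1)N+j$. Condition on all the vectors $u_l$, on all matrices other than $W_j$, and on the products with $W_j$ or $W_j^\top$ made before query $t$ is issued. These data determine the first $t$ queries, the vector $e_{i,j-1}$, and the spaces $S_{i,j-1}$ and $S_{i,j}$. The space $A$ of Lemma \ref{lem:haar} for $W_j$ is exactly $S_{i,j-1}$. Write
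\[
e_{i,j}=W_j\Pi_{i,j-1}e_{i,j-1}+W_j(I-\Pi_{i,j-1})e_{i,j-1}.
\]
The first term has norm $\|\Pi_{i,j-1}e_{i,j-1}\|$. The second has norm at most one, and its direction is conditionally uniform in a subspace of dimension at least $d-3K$. Applying $\Pi_{i,j}$ and the triangle inequality in $L^2$ proves \eqref{eq:proj} by induction on $j$.

\emph{Step 3: comparison with the true run.} Consider the event that, for all $1\le i<T$,
\[
\|\Pi_{i+1,0}u_{i+1}\|<\frac a{8\kappa R}\qquad\text{and}\qquad\|\Pi_{i,N}e_{i,N}\|<\frac a{8\kappa R}.
\]
By \eqref{eq:proj} and Markov's inequality, it fails with probability at most
\[
2T\Bigl(\frac{8\kappa R}a\Bigr)^2(N+1)^2\frac{3K}{d-3K}.
\]
This is at most $1/10$ for a suitable $d$ that is polynomial in $\kappa$, $\rho$ and $1/\epsilon$.

For $s\le iN$, the vector $\pi_R(x^s)$ lies in $S_{i+1,0}$, and the last block of $\pi_{\kappa R}(z^s)$ lies in $S_{i,N}$. Both have norm at most $2\kappa R$. On the event above, every such query therefore has $|\xi_{i+1}|<a/4$ and $|\tau_i|<a/4$. By \eqref{eq:vanish}, all deleted summands vanish near each query. By induction on $s$, the auxiliary run coincides with the true run.

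Taking $i=T-1$ shows that all $K$ queries have $|\xi_T|<1/4$. By Lemma \ref{lem:inst}, none is $\epsilon$-stationary. Since $K\ge c\sqrt\kappa\,\Delta\epsilon^{-2}\log\rho$, averaging over the seed finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pl}}
We replace the quadratic chain by a nonconvex chain that decays more slowly. For $1/2\le q<1$ and $1\le j\le N$, let
\[
b_j=(1-q)q^{j-1},\qquad\theta_j(s)=\Psi\Bigl(\frac{s-1+q^{j-1}}{b_j}\Bigr),\qquad\Phi(t)=\int_{-\infty}^t\bigl(1-\Psi(|r|/4)\bigr)\,dr,
\]
and set $\theta_{N+1}=0$. The function $\theta_j$ rises from $0$ to $1$ on a compact subinterval of $(1-q^{j-1},1-q^j)$. In particular, $\theta_j(0)=0$, $\theta_j(s)=1$ for $s\ge1$, and
\begin{equation}\label{eq:order}
\theta_{j+1}(s)>0\quad\Longrightarrow\quad\theta_j(s)=1.
\end{equation}
Also $0\le\Phi\le4$, $0\le\Phi'\le1$, and $\Phi'=1$ on $[-1,1]$. For $v\in\R^N$, write $t_j=v_j/b_j$ and $t_0=1$, and define
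\[
P(s,v)=-\sum_{j=1}^Nb_j^2\,\theta_j(s)\,\Psi(t_{j-1})\,\Phi(t_j).
\]

\begin{lemma}\label{lem:chain}
The function $P$ and its first two derivatives are bounded by an absolute constant, and $\|D^3P\|\le C/b_N$. The vector $v^*(s)=(b_j\theta_j(s))_{j\le N}$ is a zero of $v+\nabla_vP(s,v)$. For an absolute constant $0<c_1\le1/4$ and all $s,v$,
\[
\|v+\nabla_vP(s,v)\|\ge c_1\sqrt{1-q}\;\|v-v^*(s)\|.
\]
\end{lemma}
\begin{proof}
The $k$th derivative of the $j$th summand is at most $Cb_j^{2-k}$ for $k\le3$. Near any $s$, at most one $\theta_j$ is nonconstant. So locally each variable occurs in at most two summands, and each summand has at most three variables. Together with $\sum_jb_j^2\le1$, this gives the derivative bounds.

Fix $s$. The $j$th coordinate of $v+\nabla_vP$ is $b_jr_j$, where
\[
r_j=t_j-\theta_j\Psi(t_{j-1})\Phi'(t_j)-q^2\theta_{j+1}\Psi'(t_j)\Phi(t_{j+1})
\]
and the last term is absent for $j=N$. We always have $|t_j-\theta_j|\le|r_j|+C$.

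Let $J$ be the first index with $\theta_{J+1}>0$ and $t_J<1/2$, or $J=\infty$ if there is none. For $j\le J$ we have $\theta_j\Psi(t_{j-1})=\theta_j$. For $j<J$ we also have $\theta_{j+1}\Psi'(t_j)=0$, so $r_j=t_j-\theta_j\Phi'(t_j)$. It follows that
\begin{equation}\label{eq:early}
|t_j-\theta_j|\le2|r_j|\qquad(j<J).
\end{equation}
Indeed, $r_j=t_j-\theta_j$ if $|t_j|\le1$, $r_j\ge t_j-\theta_j\ge0$ if $t_j>1$, and $|r_j|\ge|t_j|\ge|t_j-\theta_j|/2$ if $t_j<-1$. This proves the inequality when $J=\infty$. At $v=v^*(s)$, \eqref{eq:order} gives $J=\infty$, and then every $r_j$ is zero.

If $J$ is finite, then $\theta_J=1$ by \eqref{eq:order}, and $r_J\le t_J-\Phi'(t_J)\le-1/2$. Therefore
\[
\sum_{j\ge J}b_j^2(t_j-\theta_j)^2\le2\sum_{j\ge J}b_j^2r_j^2+\frac{Cb_J^2}{1-q}\le\frac C{1-q}\sum_{j\ge J}b_j^2r_j^2.
\]
Combining this with \eqref{eq:early} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pl}]
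\emph{Step 1: the instance.} Set
\[
q=1-\frac{4C_1^2}{c_1^2\kappa},\qquad N=\Bigl\lfloor\frac{\log(\rho\epsilon/\kappa)}{\log(1/q)}\Bigr\rfloor,\qquad a=b_N.
\]
For large $\kappa_0$ we have $q\ge1/2$. Hence $N\ge c\kappa\log(\rho\epsilon/\kappa)$ and $a\ge q^N/\kappa\ge1/(\rho\epsilon)$.

Let $z\in\R^d$. Take orthonormal vectors $e_{i,j}\in\R^d$ for $1\le i<T$ and $1\le j\le N$. Put $v_i=(\langle e_{i,j},\pi_{\kappa R}(z)\rangle)_{j\le N}$, $k_i=e_{i,N}$ and
\[
h(x,z)=\frac12\|z\|^2+\sum_{i=1}^{T-1}P(\xi_i,v_i).
\]
The summands depend on disjoint groups of the variables $(\xi_i,v_i)$. In these variables, the sum has gradient norm at most $C\sqrt T$, Hessian norm at most $C$, and third derivative at most $C/a$. Since $R\ge\sqrt T$, the chain rule gives (H1) and $\|D^3h\|\le C/a$.

Let $z^*(x)=\sum_{i,j}b_j\theta_j(\xi_i)e_{i,j}$. Then $z^*(0)=0$ and $\|z^*(x)\|\le\sqrt T<\kappa R$. If $\xi_i>1$, then $\langle k_i,z^*(x)\rangle=b_N=a$. This is (H3).

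By Lemma \ref{lem:chain}, $z^*(x)$ is a critical point of $h(x,\cdot)$. We check the inequality in (H2) with $\nu=c_1\sqrt{1-q}=2C_1/\sqrt\kappa\le1/4$. If $\|z\|\le\kappa R$, apply Lemma \ref{lem:chain} to each block. On the orthogonal complement of the blocks, the gradient equals the corresponding component of $z$. If $\|z\|>\kappa R$, then
\[
\|\nabla_zh\|\ge\|z\|-C\sqrt T\ge\|z\|/2\ge\|z-z^*(x)\|/4.
\]
Lemma \ref{lem:inst} now shows that every $g_\sigma(x,\cdot)$ is $\kappa^{-1}$-P{\L}. By \eqref{eq:E} and $\lambda\ge\epsilon$, we have $\|D^3g\|\le1/(\lambda a)\le\rho$. Hence $(f,g)\in\cP(\kappa,\rho,\Delta)$.

\emph{Step 2: the query bound.} Draw the frames $(u_i)$ and $(e_{i,j})$ uniformly and independently. Order their $K=(T-1)(N+1)+1$ vectors as
\[
u_1,\ e_{1,1},\dots,e_{1,N},\ u_2,\ e_{2,1},\dots,e_{T-1,N},\ u_T.
\]
Order the coordinates $\xi_i$ and $v_{i,j}$ in the same way, noting that $\tau_i=v_{i,N}$. Consider the individual summands of $\sum_i\zeta(\xi_i)$, of $E$, and of the functions $P(\xi_i,v_i)$. The \emph{rank} of a summand is the position of the last coordinate that it involves.

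A summand of rank $k\ge2$ vanishes near any point where coordinates $k-1$ and $k$ are smaller than $a/4$ in absolute value. For the first two kinds of summand, this is \eqref{eq:vanish}. For the $j$th summand of $P(\xi_i,v_i)$, the factor $\theta_1(\xi_i)$ vanishes if $j=1$, and the factor $\Psi(t_{j-1})$ vanishes if $j\ge2$.

Fix the seed, and run the algorithm with its $t$th query answered after deleting all summands of rank greater than $t$. The $t$th query then depends only on the first $t-1$ hidden vectors. Given these, each later vector is a uniform unit vector in a subspace of dimension at least $d-K$. So each coordinate of position at least $t$, evaluated at query $t$, has second moment at most $(2\kappa R)^2/(d-K)$.

With probability at least $1-64K^2\kappa^2R^2/(a^2(d-K))$, all these coordinates are smaller than $a/4$ in absolute value, for all $t\le K$. A polynomial $d$ makes this probability at least $9/10$. On this event the deleted summands vanish near every query. Since the oracle is local, the run coincides with the true run. All $K$ queries have $|\xi_T|<1/4$, so none is $\epsilon$-stationary by Lemma \ref{lem:inst}. Averaging over the seed finishes the proof.
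\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}
Both parts use the same descent estimate. Suppose that $\|\nabla\varphi(x)\|>\epsilon$ and $\|\hg-\nabla\varphi(x)\|\le\epsilon/4$. Then $\langle\nabla\varphi(x),\hg\rangle/\|\hg\|\ge\|\hg\|-\epsilon/4\ge\epsilon/2$, and so
\begin{equation}\label{eq:descent}
\varphi\bigl(x-\tfrac\epsilon2\hg/\|\hg\|\bigr)\le\varphi(x)-\epsilon^2/8.
\end{equation}

\begin{proof}[Proof of part (i)]
Consider a call to GD on a $\kappa^{-1}$-P{\L} function with a $2$-Lipschitz gradient, started where the gradient norm is at most one. By Lemma \ref{lem:solvers}, it ends with squared gradient norm at most $2\kappa e^{-n/(2\kappa)}\le2\kappa\sigma^6\le\sigma^4$. By induction, every call in Algorithm \ref{alg} starts with gradient norm at most $\epsilon^4+\epsilon^2+\epsilon/2\le1$. Hence every call on $g$ ends with gradient norm at most $\sigma^2$. The same holds for the call on $g_\sigma$ when $\sigma\le1/\rho$.

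By Lemma \ref{lem:known}, each value in the test is within $\kappa\sigma^2\le\epsilon^2/64$ of the corresponding value of $\varphi$. An accepted step thus decreases $\varphi$ by at least $\epsilon^2/32$, and there are at most $32\Delta\epsilon^{-2}$ such steps.

Let $\sigma_*=c\epsilon/(\rho^4\kappa^3)$ with $c$ small. If $\sigma\le\sigma_*$ and $x$ is not $\epsilon$-stationary, then Lemma \ref{lem:known} and \eqref{eq:descent} show that the step is accepted. So $\sigma\ge\min\{\epsilon^2,\sigma_*^2\}$ until an $\epsilon$-stationary point is reached. As $\kappa\le1/\epsilon$, each round until then costs $O(\kappa\log(\rho/\epsilon))$ queries. Each rejection doubles $\log(1/\sigma)$, so the total cost of the rejected rounds is also $O(\kappa\log(\rho/\epsilon))$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $y^*(x)$ be the lower-level minimizer, and let $p^*(x)=-(\nabla^2_{yy}g)^{-1}\nabla_yf$, evaluated at $(x,y^*(x))$. Then $\|p^*(x)\|\le\kappa$, and implicit differentiation gives
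\[
\nabla f+\nabla^2g\,(0,p^*(x))=(\nabla\varphi(x),0)\qquad\text{at }(x,y^*(x)).
\]
Set $r=\epsilon/(24\kappa^2\rho)$ and $\sigma=r/(2\kappa)$, so that $\omega(t)\le\rho\max\{t,r\}$.

At the current $x$, compute $z$ with $\|z-y^*(x)\|\le r/2$, and define
\[
A(p)=(A_x(p),A_y(p))=\nabla f(x,z)+\sigma^{-1}\bigl(\nabla g(x,z+\sigma p)-\nabla g(x,z)\bigr).
\]
The map $A$ is $1$-Lipschitz, and $A_y$ is the gradient of a $\kappa^{-1}$-strongly convex function. The segment from $z$ to $z+\sigma p^*(x)$ stays within distance $r$ of $y^*(x)$. Therefore
\[
\|A(p^*(x))-(\nabla\varphi(x),0)\|\le r/2+\kappa\rho r\le\epsilon/(12\kappa).
\]
So the zero $\bar p$ of $A_y$ satisfies $\|\bar p-p^*(x)\|\le\epsilon/12$. Compute $p$ with $\|p-\bar p\|\le\epsilon/12$, and put $\hg=A_x(p)$. Then $\|\hg-\nabla\varphi(x)\|\le\epsilon/4$. Stop if $\hg=0$, and otherwise take the step in \eqref{eq:descent}. An $\epsilon$-stationary point appears within $8\Delta\epsilon^{-2}$ steps.

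We compute $z$ and $p$ by accelerated gradient descent from their previous values. In one outer step, $(x,y^*(x))$ moves by at most $\kappa\epsilon$. Subtracting the linear systems that define $p^*$ shows that $p^*$ moves by at most $\kappa(\kappa\epsilon+\rho\kappa^2\epsilon)\le2\kappa^3\rho\epsilon$. In both solves, the initial distance is thus at most $C\kappa^3\rho$ times the target distance. By Lemma \ref{lem:solvers}, each outer step costs $O(\sqrt\kappa\log(\kappa\rho))$ queries. The first step, started from $z=p=0$, costs $O(\sqrt\kappa\log(\kappa/\epsilon))$. This is absorbed because $\Delta\epsilon^{-2}\ge1/\epsilon$.
\end{proof}

\subsection{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary \ref{cor:tight}]
If $\rho\ge\kappa$, then $\log(\kappa\rho)\le2\log\rho$. If $\rho\ge(\kappa/\epsilon)^2$, then $\log(\rho\epsilon/\kappa)\ge\frac12\log\rho$ and $\log(\rho/\epsilon)\le\frac32\log\rho$. Now apply Theorems \ref{thm:sc}--\ref{thm:up}.
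\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:af}]
The lower bound is Theorem \ref{thm:sc} with $\rho=\epsilon^{-\gamma}$. For the upper bound, start AF${}^2$BA at the origin with a horizon $H\ge\max\{\rho,4\kappa\}$. By \cite[Theorem 3.1]{Shi},
\[
\frac1H\sum_{t<H}\|\nabla\varphi(x_t)\|^2\le\Bigl(\frac{24(1+L_\varphi)}H+\frac{98\hat C}{H^2}\Bigr)(\Delta+1).
\]
The proof of that theorem uses $L_\varphi$ only as a Lipschitz constant of $\nabla\varphi$, so we may take $L_\varphi=1$. The estimate in the proof of \cite[Corollary 3.1]{Shi} gives $\hat C=O(\rho^8\kappa^6)=O(\epsilon^{-2})$. A horizon $H=O(\epsilon^{-2})$ therefore suffices.

The run makes $O(H)$ inner calls. The constants inside the logarithms of \cite[Proposition 3.1]{Shi} are polynomial in $\kappa$ and $\rho$ on our class. Hence each call takes $O(\kappa\log(\kappa\rho H))=O(\log(1/\epsilon))$ queries.
\end{proof}

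\begin{proof}[Proof of Corollary \ref{cor:mod}]
For small $s>0$, put $\rho(s)=s/\omega^{-1}(s)$. Concavity and monotonicity give
\[
\min\{\rho(s)t,s\}\le\omega(t)\le\max\{\rho(s)t,s\}\qquad(t\ge0).
\]
By the first inequality, the instances of Theorem \ref{thm:sc} with $\rho=\rho(C_2\epsilon)$ belong to $\cS(\kappa,\omega,\Delta)$. By the second, Theorem \ref{thm:up}(ii) applies with $\rho=\rho(\epsilon/(24\kappa^2))$. In case (i), $\log\rho(s)=(1/\alpha-1)\log(1/s)$, and $\log\kappa\le\log(1/\epsilon)$. In case (ii), $\log\rho(s)=s^{-1/\alpha}-\log(1/s)$. Substituting these expressions gives both claims.
\end{proof}

\section{Conclusion and Future Work}
Backtracking lets a bilevel method take outer steps suited to the true smoothness of the hyperobjective. Our lower bounds show that it cannot also free the method from the third-order smoothness of the lower level. In the ranges of Corollary \ref{cor:tight}, the cost per outer step is of order $\sqrt\kappa\log\rho$ under strong convexity and $\kappa\log\rho$ under the uniform P{\L} condition.

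Three questions are not settled here. First, for $\rho<2\kappa/\epsilon$, our bounds on $\cP(\kappa,\rho,\Delta)$ differ by a factor $\sqrt\kappa$ and in the argument of the logarithm. Second, we fix the smoothness of $\varphi$, so our results do not determine the best exponent in the worst-case bound $\widetilde O(\ell(\ell/\mu)^4\epsilon^{-2})$ of \cite{CXZ,Shi}. Third, the dimension of our instances grows polynomially with $\rho$, and we do not know the complexity when the dimension is much smaller.

\end{document}
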